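# Offline Inference for Controlled Markov Chains: Normality and the Memory of the Logging Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the empirical transition probabilities of a controlled Markov chain are asymptotically normal, given one trajectory of length $m$ collected by an unknown and possibly adversarial logging policy. Existing limit theorems use mixing or stability conditions to make the visit counts concentrate. We show that a bound on the memory of the policy can replace these conditions. Suppose the state space is finite and the state-control pairs of interest are visited at least $n\to\infty$ times. Then normality holds under every time-varying policy with $o(\max\{\log n,\ n^{3/2}/m\})$ memory states. In particular, for Markov and finite-memory policies it is enough that the counts diverge. For every chain with positive transition matrices and at least two states and two controls, this threshold is sharp up to a constant factor when $n\asymp m^{\alpha}$ and $\alpha\ne 2/3$. On countable spaces, normality is guaranteed for all Markov policies exactly when $n/m^{2/3}\to\infty$. As a consequence, plug-in confidence intervals for offline policy evaluation are valid without any mixing assumption.

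**Keywords:** controlled Markov chains, central limit theorem, adaptively collected data, finite memory, policy evaluation

## 1. Introduction

This paper proves central limit theorems (CLTs) for the transition probabilities of a controlled Markov chain (CMC) observed along a single trajectory. In a CMC $\{(X_i,a_i)\}$, the next state is drawn from the row $M^{(a_i)}(X_i,\cdot)$. The controls come from a logging policy that may look at the past.

Banerjee, Honnappa and Rao (2025) bounded the sample complexity of estimating the matrices $M^{(l)}$ under return-time and mixing assumptions. They listed adversarial controls, countable spaces and data-dependent confidence intervals as open directions. All three lead to one question:

> *Under which logging policies can the classical normal approximation for the estimated transition probabilities be trusted?*

Some restriction is needed, because a policy that tracks the estimation error of a row can stop visiting that row when the error is positive. Known theorems exclude this by forcing the scaled visit counts to converge in probability. That property depends on the unknown dynamics, and it fails for very simple policies (Section 4.3). We give an answer in terms of how much the policy can remember.

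### Contributions.

Let

$$N_s^{(l)}=\sum_{i=0}^{m-1}\mathbf 1[X_i=s,a_i=l],\qquad \hat M^{(l)}_{s,t}=\frac{1}{N_s^{(l)}}\sum_{i=0}^{m-1}\mathbf 1[X_i=s,a_i=l,X_{i+1}=t].$$

Suppose that the counts of interest are at least $n$ and that the policy has $W$ memory states. The policy may change arbitrarily with time and may know the true matrices.

1. **Normality without mixing.** On a state space of size $d$, Theorem 1 gives the joint CLT for $\sqrt{N_s^{(l)}}(\hat M^{(l)}_{s,t}-M^{(l)}_{s,t})$ whenever $dW\le(\log_2 n)/50$. No relation between $n$ and $m$ is required, and the counts need not concentrate. The same conclusion holds on finite or countable spaces whenever $W=o(n^{3/2}/m)$.

2. **Sharpness.** Theorem 2 shows that both conditions have the right order for every CMC with positive matrices, outside a window around $n=m^{2/3}$. Under bounded return times the threshold is $\sqrt m$ memory states. Theorem 3 shows that $m^{2/3}$ visits is the exact threshold for Markov policies on countable spaces.

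3. **Policy evaluation.** Theorem 4 shows that the usual Wald interval for the value of a target policy is asymptotically exact in the same generality.

The proofs rest on one principle. Normality follows once the law of the visit counts, viewed on a logarithmic scale, is insensitive to small changes in the transition probabilities. To prove this insensitivity with no reference to $m$, we establish an inequality for martingales that take few values at each time (Lemma 1).

### Related Literature.

**Inference for Markov chains:** Billingsley (1961) treats ergodic homogeneous chains. The closest result to ours is the CLT of Su, Banerjee and Klabjan (2025) for CMCs, which assumes summable mixing coefficients and sublinearly growing return times. They also show that no CLT is possible in a transient regime, and they leave the intermediate "null-recurrent" regime unresolved. Theorem 1 settles that regime for all finite-memory policies on finite chains. Their assumptions allow some policies with unbounded memory, so neither result contains the other. CLTs for inhomogeneous chains (Dobrushin 1956; Arlotto and Steele 2016; Dolgopyat and Sarig 2023) use a deterministic normalization and need contraction or ellipticity.

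**Adaptively collected data:** The standard sufficient condition for normality is stability of the counts (Anscombe 1952; Lai and Wei 1982). It has been verified for particular bandit algorithms (Khamaru and Zhang 2024; Halder et al. 2026), and normality is known to fail for others (Zhang, Janson and Murphy 2020). Another line of work changes the estimator (Deshpande et al. 2018; Hadad et al. 2021). We keep the classical estimator and drop stability.

**Computation with little memory:** The coin problem asks how small a bias a narrow branching program can detect (Brody and Verbin 2010; Steinberger 2013; Braverman, Garg and Woodruff 2020). Braverman, Garg and Zamir (2021) found a transition at the cube root of the program's length, which is the counterpart of our exponent $2/3$. Their recursive majority without a stack also motivates Lemma 3. Lower bounds in that literature weaken as the length grows. A logging policy can wait for arbitrarily long between visits, so we need a bound in terms of visits alone. Lemma 2 is a restatement of a mass-movement bound of Paterson et al. (2009). Averaging likelihood ratios over scales is the method of mixtures (Robbins and Siegmund 1970).

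### Outline.

Section 2 defines the model. Section 3 states the main results and sketches their proofs. Section 4 gives examples, Section 5 treats policy evaluation, and Section 6 lists open problems. Complete proofs are in the appendices.

## 2. Preliminaries

*Notations.* The state space $\chi$ and the control space $\mathbb I$ are finite or countable, with $d=|\chi|$ and $k=|\mathbb I|$. The matrices $M^{(l)}$ are fixed. Limits are taken as $m\to\infty$, and $\Rightarrow$ denotes convergence in distribution.

**Definition 1.** A logging policy *has $W$ memory states* if there is a process $Y_i\in\{1,\dots,W\}$ with the following properties. The law of $(X_0,Y_0)$ is arbitrary. At time $i$, given everything generated earlier:

1. $a_i$ is drawn from a law depending only on $(i,X_i,Y_i)$;
2. $X_{i+1}$ is drawn from $M^{(a_i)}(X_i,\cdot)$;
3. $Y_{i+1}$ is drawn from a law depending only on $(i,X_i,Y_i,a_i,X_{i+1})$.

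The policy and $W$ may depend on $m$ and on the true matrices. The analyst sees neither the policy nor $Y_i$. The clock $i$ does not count as memory.

Fix distinct pairs $(s_1,l_1),\dots,(s_J,l_J)$ and bounded functions $f_j:\chi\to\mathbb R$. Write $N_j=N_{s_j}^{(l_j)}$, and let $\sigma_j^2$ be the variance of $f_j$ under $M^{(l_j)}(s_j,\cdot)$. The *normalized errors* and *relative counts* are

$$Z_j=\sqrt{N_j}\sum_{t}\big(\hat M^{(l_j)}_{s_j,t}-M^{(l_j)}_{s_j,t}\big)f_j(t),\qquad R_j=\frac{\min_iN_i}{N_j}.$$

Both are set to $0$ when $N_j=0$.

## 3. Asymptotic Normality of the Empirical Estimator

We make two assumptions.

**Assumption 1 (Visits).** There are numbers $n=n_m\to\infty$ with $\mathbb P(\min_jN_j\ge n)\to1$.

**Assumption 2 (Memory).** At least one of the following holds:

- (a) $d<\infty$ and $dW\le(\log_2n)/50$ for all large $m$;
- (b) $W=o(n^{3/2}/m)$.

After centering and scaling, we may suppose that $|f_j|\le1$ and that $f_j$ has mean zero under its row. Put

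$$S_j=\sum_{i=0}^{m-1}\mathbf 1[X_i=s_j,a_i=l_j]\,f_j(X_{i+1}),\qquad \psi_j(x)=\log\sum_tM^{(l_j)}_{s_j,t}e^{xf_j(t)},$$

so that $Z_j=S_j/\sqrt{N_j}$. For $\lambda\in\mathbb R^J$, let $\mathbb P_\lambda$ be the law obtained by multiplying row $j$ by $e^{\lambda_jf_j(t)-\psi_j(\lambda_j)}$ and keeping the same policy. The Laplace transform of the counts under this law is

$$H(\lambda,\kappa)=\mathbb E_\lambda e^{-\kappa\cdot N}=\mathbb E\exp\Big(\sum_j\big[\lambda_jS_j-N_j\psi_j(\lambda_j)-\kappa_jN_j\big]\Big).\tag{3.1}$$

**Proposition 1.** *For every policy with $W$ memory states, every $\lambda\in\mathbb R^J$, and every $\kappa\in[0,\infty)^J$ with $\kappa_j>0$,*

$$\Big|\frac{\partial H}{\partial\lambda_j}(\lambda,\kappa)\Big|\le\Gamma(\kappa_j):=2\min\Big\{2^{8dW}(1+1/\kappa_j)^{1/3},\ (mW)^{1/3}\Big\}.$$

The first entry of the minimum is infinite when $d=\infty$. With unrestricted memory the derivative can be of order $\kappa_j^{-1/2}$. The improvement on that order yields our main result.

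**Theorem 1.** *Under Assumptions 1 and 2,*

$$(Z_1,\dots,Z_J)\Rightarrow G\sim\mathcal N\big(0,\operatorname{diag}(\sigma_1^2,\dots,\sigma_J^2)\big).$$

*Moreover, along any subsequence on which $R\Rightarrow R^*$, we have $(Z,R)\Rightarrow(G,R^*)$ with $G$ independent of $R^*$.*

**Remark 1.** For finite $\chi$, the Cramér–Wold device shows that the normalized row errors converge jointly to independent Gaussian vectors with multinomial covariances. The classical $\chi^2$ goodness-of-fit test for the transition matrices is therefore valid as well.

### 3.1. Sketch of Proof of Theorem 1

**STEP 1.** We blur each count by setting $\hat\kappa_j=\eta_j/N_j$, with $\eta_j$ independent of the data. The law of $\eta_j$ is chosen so that the density of $\hat\kappa_j$ is a difference of two exponentials in $N_j$.

**STEP 2.** We evaluate the likelihood ratio at the random point $\lambda_j=u_j\sqrt{\hat\kappa_j}$. Its expectation is an integral of values of $H$. By Proposition 1, replacing $\lambda$ by $0$ causes an error that is integrable over all scales of the counts.

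**STEP 3.** The resulting identity determines the conditional moment generating function of every weak limit of $Z$.

### 3.2. The Memory Threshold

Say that *normality fails* if $Z_1$ is tight and each of its weak limit points has strictly positive mean.

**Theorem 2.** *Let $2\le d,k<\infty$, and let all transition probabilities be at least $\mu>0$. Fix a triple $(s,l,t)$, and take $(s_1,l_1)=(s,l)$ and $f_1=\mathbf 1_{\{t\}}$. Let $n\to\infty$ with $n\le\mu m/(64k)$. Then there are logging policies for which Assumption 1 holds for all $dk$ pairs and normality fails. For large $m$ they can be chosen with:*

1. *$W=O(\log n)$, if $n\le m^\alpha$ for some $\alpha<2/3$;*
2. *$W\le\varepsilon\,n^{3/2}/m$ for any prescribed $\varepsilon>0$, if $n\ge m^\alpha$ for some $\alpha>2/3$;*
3. *$W\le\max\{1,n^{3/2}/m\}\,e^{3\sqrt{\log n}}$, in all cases.*

Parts 1 and 2 match Assumptions 2(a) and 2(b). On an infinite state space the state itself can serve as memory, and only condition (b) survives.

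**Theorem 3.** *Consider Markov policies ($W=1$) that satisfy Assumption 1. If $n/m^{2/3}\to\infty$, the conclusion of Theorem 1 holds for every countable CMC. Conversely, there is one countable CMC on which, whenever $n\to\infty$ and $n=O(m^{2/3})$, normality fails for some such policy.*

### 3.3. Sketch of Proof of Theorem 2

**STEP 1.** The policy turns observed transitions into steps of a random walk and runs the walk to $\pm K$. The exit side summarizes about $K^2$ observations.

**STEP 2.** Exit sides become the steps of a second walk, and so on for $r$ levels. Each position of an outer walk has its own time slot, so the clock remembers that position while the inner walk runs. Hence $O(rK)$ states suffice to track a sum of size $K^r\asymp\sqrt n$.

**STEP 3.** The policy collects about $2n$ further observations if the final sign is positive, and about $8n$ otherwise. This dilutes negative errors more than positive ones.

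## 4. Applications

### 4.1. Controlled Markov chains with finite-memory controls

If $\min_jN_j\to\infty$ in probability, then Assumption 1 holds for some $n\to\infty$. Assumption 2(a) holds whenever $d$ and $W$ are bounded.

**Corollary 1.** *If $d<\infty$, $W$ is bounded, and each $N_j\to\infty$ in probability, then the conclusion of Theorem 1 holds.*

This covers deterministic control sequences and non-stationary Markov controls, for which $W=1$. It also covers controls that depend on the previous $q$ pairs, and controls driven by a finite automaton such as a reward machine. The matrices may be periodic or reducible, and the counts may grow arbitrarily slowly.

### 4.2. Controlled Markov chains with bounded return times

Banerjee, Honnappa and Rao (2025) assume that the conditional expected hitting and return times of each pair are at most a constant $T$. The $n$-th visit then has expected time at most $nT$, so $\mathbb P(N_j<n)\le nT/m$. If $W=o(\sqrt m)$, the choice $n=\lceil m(W/\sqrt m)^{1/3}\rceil$ satisfies Assumptions 1 and 2(b).

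**Corollary 2.** *Under bounded return times, the conclusion of Theorem 1 holds whenever $W=o(\sqrt m)$.*

This cannot be improved. Take $n=\lfloor\mu m/(64k)\rfloor$ in Theorem 2, and continue that policy with uniform controls after time $m$. In every window of a suitable fixed length, each pair is then visited with conditional probability bounded below. So the return times are bounded, and $\varepsilon\sqrt m$ memory states suffice to break normality.

### 4.3. Example: counts that are not stable

Let $\chi=\{0,1\}$, and let all transition probabilities be $1/2$. Cut time into blocks of length $q$, where $q\to\infty$ and $q2^q=o(m)$. Use control $l$ until the end of the first block consisting only of ones, and use another control afterwards. This needs three memory states.

The count $N_1^{(l)}$ is determined by the observed transitions, and $N_1^{(l)}/(q2^{q-1})$ converges in law to an exponential variable. Stability fails, but Corollary 1 applies.

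## 5. Confidence Intervals for Policy Evaluation

Let $\chi$ and $\mathbb I$ be finite. Fix a stationary target policy $\pi$, a reward vector $g$, an initial law $\nu$ and a discount factor $\gamma\in(0,1)$. With $M^\pi$ the state transition matrix under $\pi$, put

$$V=(I-\gamma M^\pi)^{-1}g,\qquad v=\nu^\top V,\qquad q_{s,l}=\big[\nu^\top(I-\gamma M^\pi)^{-1}\big]_s\,\pi(l\mid s).$$

Let $\sigma^2_{s,l}$ be the variance of $V$ under $M^{(l)}(s,\cdot)$. Hats denote the same quantities computed from $\hat M$. Call a pair *active* if $q_{s,l}\sigma_{s,l}>0$.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold for all pairs and that some pair is active. Then*

$$\frac{\hat v-v}{\widehat{\mathrm{se}}}\Rightarrow\mathcal N(0,1),\qquad \widehat{\mathrm{se}}^{\,2}=\gamma^2\sum_{s,l}\frac{\hat q_{s,l}^2\,\hat\sigma_{s,l}^2}{N_s^{(l)}}.$$

Thus $\hat v\pm z_{1-\delta/2}\,\widehat{\mathrm{se}}$ has asymptotic coverage $1-\delta$. The interval uses only the transition counts. The ratios of the counts may stay random in the limit, which is why the independence statement of Theorem 1 is needed.

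## 6. Conclusions

We have shown that classical inference for a CMC is valid under every logging policy whose memory is below an explicit threshold, and that the threshold is sharp in order away from $n=m^{2/3}$. Three questions remain.

**The critical window.** For finite chains with $n=m^{2/3+o(1)}$, our bounds differ by a factor $e^{O(\sqrt{\log n})}$.

**Rates and constants.** Theorem 1 is asymptotic, and the constant $1/50$ has not been optimized. A Berry–Esseen bound would show at what sample sizes the approximation becomes accurate.

**Many parameters.** We keep the number of rows fixed. Growing models and continuous state spaces need further ideas.

## Appendix A. Technical Lemmas

The first lemma shows that a martingale with few values at each time cannot resemble a diffusion. Its constant does not depend on the number of steps.

**Lemma 1.** *Let $(V_t)_{0\le t\le m}$ be a bounded martingale on a countable probability space, and let $\tau\le m$ be a stopping time. Suppose that for each $t\ge1$ there is a deterministic set $A_t$ of at most $w$ points with $V_t\in A_t$ on $\{t<\tau\}$. Then*

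$$\mathbb E\sum_{t<\tau}|V_{t+1}-V_t|^{3/2}\le2^{11w}\,\mathbb E|V_\tau-V_0|^{3/2}.$$

The second lemma is a version of Paterson et al. (2009, Lemma 5.10), written for convex functions.

**Lemma 2.** *Let $u_0(x)=(-x)^+$, and let $u_1,\dots,u_T$ be convex functions on $\mathbb R$. Suppose that $u_i\le u_{i-1}$ outside some open interval $I_i$ of length $2$. Then $u_T(0)\le2T^{1/3}$.*

The third lemma concerns the setting of Theorem 2. Put $p=M^{(l)}_{s,t}$ and $\sigma^2=p(1-p)$. To *idle* is to choose uniformly among the controls that do not produce the pair $(s,l)$. A *trial of intensity* $\rho\in[0,\mu]$ takes two steps:

1. The policy idles. If it used control $a$ in state $x$ and arrives at $s$, it raises a flag with probability $\rho/M^{(a)}_{x,s}$.
2. It uses $l$ if the flag is raised, and idles otherwise.

Whatever the past, a trial visits $(s,l)$ with probability exactly $\rho$. Its *score* $\xi$ is $\mathbf 1[\text{next state}=t]-p$ if it makes such a visit, and $0$ otherwise. A *routine* is a sequence of trials whose intensities depend only on its own earlier scores, its own randomization and the clock.

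**Lemma 3.** *Let $K\ge2$ be an integer, let $L\ge K$ be real, and put $r=\lceil\log L/\log K\rceil$. There is a routine that uses at most $r(2K+1)$ memory states apart from the flag, lasts at most $50^rL^3/K$ trials, and outputs a fair sign $B$. Its total score $S^\circ$ and its number of visits $N^\circ$ satisfy*

$$\mathbb E[BS^\circ]\ge\mu\sigma^2L/4,\qquad\mathbb EN^\circ\le\mu L^2.$$

## Appendix B. Proofs of Theorems

### B.1. Proof of Theorem 1

By Assumption 2,

$$\omega:=\min\{2^{8dW}n^{-1/6},\ (mW)^{1/3}n^{-1/2}\}\to0.$$

Put $\bar\kappa=1/(n\omega)$. Then $n\bar\kappa\to\infty$. Also $\bar\kappa\to0$, because $\omega\ge n^{-1/2}$. For large $m$, the definition of $\Gamma$ gives

$$\sqrt\kappa\,\Gamma(\kappa)\le4\sqrt\omega\,(\kappa/\bar\kappa)^{1/6}\qquad(0<\kappa\le\bar\kappa).\tag{B.1}$$

**STEP 1: blurring the counts.** Let $\eta_1,\dots,\eta_J$ be independent of each other and of the data, each with density $(e^{-y}-e^{-2y})/(y\log2)$ on $(0,\infty)$. Set $\hat\kappa_j=\eta_j/N_j\in(0,\infty]$. For $v\ge0$ and bounded measurable $\phi$, a change of variables gives

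$$\mathbb E\big[\phi(\hat\kappa_j)e^{-v\eta_j};\ \hat\kappa_j<\infty\mid\text{data}\big]=\frac1{\log2}\int_0^\infty\phi(\kappa)\big(e^{-(1+v)\kappa N_j}-e^{-(2+v)\kappa N_j}\big)\frac{d\kappa}\kappa.\tag{B.2}$$

Both sides vanish if $N_j=0$. Taking $\phi=\mathbf 1_{(0,x]}$ yields

$$\mathbb E\big[e^{-v\eta_j};\ \hat\kappa_j\le x\mid\text{data}\big]=\frac1{\log2}\int_{(1+v)x}^{(2+v)x}\big(1-e^{-\kappa N_j}\big)\frac{d\kappa}\kappa.\tag{B.3}$$

The event $E=\{\max_j\hat\kappa_j\le\bar\kappa\}$ has probability tending to $1$. On $E$ define

$$\Theta_j=\frac{\hat\kappa_j}{\max_i\hat\kappa_i},\qquad\Lambda_j=\exp\Big(u_j\sqrt{\hat\kappa_j}\,S_j-N_j\psi_j\big(u_j\sqrt{\hat\kappa_j}\big)\Big),\qquad\Lambda^u=\prod_j\Lambda_j.$$

Off $E$, set $\Theta_j=1$.

**STEP 2: the likelihood ratio has mean one in the limit.** We claim that for all $u\in\mathbb R^J$, all $v\in[0,\infty)^J$ and all polynomials $\phi$,

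$$\mathbb E\big[\mathbf 1_E\,\phi(\Theta)\,e^{-v\cdot\eta}(\Lambda^u-1)\big]\to0.\tag{B.4}$$

On $E$, the largest $\hat\kappa_j$ is almost surely attained at a unique index $o$. For $x>0$ and $b\ge1$,

$$x^b\,\mathbf 1[x\le1]=\mathbf 1[x\le1]-\int_0^1b\theta^{b-1}\mathbf 1[x\le\theta]\,d\theta.$$

It therefore suffices to prove (B.4), uniformly in $\theta\in(0,1]^J$, with $\mathbf 1_E\phi(\Theta)$ replaced by the indicator of

$$\{\hat\kappa_o\le\bar\kappa\ \text{ and }\ \hat\kappa_j\le\theta_j\hat\kappa_o\text{ for all }j\ne o\}.$$

Expand $\Lambda^u-1=\sum_{I\ne\emptyset}\prod_{j\in I}(\Lambda_j-1)$. Fix $I$, and let $I'=I\cup\{o\}$. Integrate out $\eta_j$ for $j\notin I'$ using (B.3), and then use (B.2) for $j\in I'$. Fubini's theorem applies because $N_j$ and $|S_j|$ are at most $m$.

The term indexed by $I$ becomes an integral against $\prod_{j\in I'}d\kappa_j/\kappa_j$. It runs over a subset of $(0,\bar\kappa]^{I'}$ on which $\kappa_o$ is the largest coordinate. The integrand is

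$$\int\mathbb E\Big[e^{-\kappa'\cdot N}\prod_{j\in I}\big(e^{\lambda_jS_j-N_j\psi_j(\lambda_j)}-1\big)\Big]\,\zeta(d\kappa'),\qquad\lambda_j=u_j\sqrt{\kappa_j}.\tag{B.5}$$

Here $\zeta$ is a deterministic signed product measure on $[0,\infty)^J$, depending on $\kappa$. Each factor has total variation at most $3$, by (B.2) and (B.3). On its support, $\kappa'_j\ge\kappa_j$ for $j\in I'$.

Let $j^*$ minimize $\kappa_j$ over $I$. Since $\kappa_o$ is largest, $j^*$ also minimizes $\kappa_j$ over $I'$. Multiply out the factors with $j\ne j^*$. By (3.1), the expectation in (B.5) is a signed sum of at most $2^J$ differences of values of $H(\cdot,\kappa')$. In each difference, the two arguments differ only in coordinate $j^*$, by $u_{j^*}\sqrt{\kappa_{j^*}}$.

Since $\Gamma$ is nonincreasing, Proposition 1 and (B.1) bound the absolute value of (B.5) by

$$6^J\|u\|_\infty\sqrt{\kappa_{j^*}}\,\Gamma(\kappa_{j^*})\le4\cdot6^J\|u\|_\infty\sqrt\omega\prod_{j\in I'}(\kappa_j/\bar\kappa)^{1/(6J)}.$$

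The integral of the last product against $\prod_{j\in I'} d\kappa_j/\kappa_j$ is at most $(6J)^J$. This proves (B.4).

**STEP 3: identifying the limit.** On $E$,

$$\log\Lambda_j=u_j\sqrt{\eta_j}\,Z_j-\eta_j\,\psi_j\big(u_j\sqrt{\hat\kappa_j}\big)/\hat\kappa_j.$$

By Jensen's inequality and Hoeffding's lemma, $0\le\psi_j(u_j\sqrt\kappa)/\kappa\le u_j^2/2$. This ratio tends to $u_j^2\sigma_j^2/2$ as $\kappa\to0$.

By (B.4), $\mathbb E[\mathbf 1_E\Lambda^u]\to1$ for every $u$. Taking $u$ to be plus or minus a coordinate vector shows that $\sqrt{\eta_j}|Z_j|-\eta_j/2$ is bounded above in probability. Hence $Z$ is tight.

Pass to any subsequence on which $(Z,\eta,\Theta)\Rightarrow(Z^*,\eta^*,\Theta^*)$. If $v_j\ge u_j^2$ for all $j$, then $(e^{-v\cdot\eta}\Lambda^u)^2\le\Lambda^{2u}$. The variables in (B.4) are then bounded in $L^2$, so we may pass to the limit:

$$\mathbb E\Big[\phi(\Theta^*)e^{-v\cdot\eta^*}\exp\sum_j\Big(u_j\sqrt{\eta_j^*}Z_j^*-\tfrac12\eta_j^*u_j^2\sigma_j^2\Big)\Big]=\mathbb E\big[\phi(\Theta^*)e^{-v\cdot\eta^*}\big].$$

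Polynomials in $\Theta^*$ and $(e^{-\eta_j^*})_j$ determine finite measures, by the Stone–Weierstrass theorem. Therefore, almost surely and for all rational $u$,

$$\mathbb E\Big[\exp\sum_ju_j\sqrt{\eta_j^*}Z_j^*\ \Big|\ \eta^*,\Theta^*\Big]=\exp\Big(\tfrac12\sum_j\eta_j^*u_j^2\sigma_j^2\Big).$$

By convexity this extends to all $u$. Since $\eta_j^*>0$, the vector $Z^*$ has the law of $G$ and is independent of $(\eta^*,\Theta^*)$.

Finally, on $E$ we have $R_j=(\Theta_j/\eta_j)/\max_i(\Theta_i/\eta_i)$. This is a continuous function of $(\eta,\Theta)$, because $\max_i\Theta_i=1$. Both assertions follow. ∎

### B.2. Proof of Theorem 2

Fix $x\in(0,\sigma^2/12]$, and put $L=x\sqrt n$ and $h=\lfloor m/8\rfloor$. Suppose for now that an integer $K\in[2,L]$ satisfies

$$50^rL^3/K\le h,\qquad r=\lceil\log L/\log K\rceil.\tag{B.6}$$

**The policy.** Perform $4h$ trials, and then idle until time $m$.

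- The first $h$ even-numbered trials are reserved for the routine of Lemma 3, whose output $B$ is then stored. Even-numbered trials that the routine does not use have intensity $0$.
- The odd-numbered trials are *background* trials. The first $h$ have intensity $n/h$. The last $h$ have intensity $n/h$ if $B=1$ and $7n/h$ if $B=-1$.

For large $m$ we have $7n/h\le\mu$. The flag doubles the memory, so $W\le2r(2K+1)\le5rK$.

**The counts.** Put $n_1=2n$ and $n_{-1}=8n$. Given the record of the routine, the background trials are independent. Their number of visits has conditional mean $n_B$ and variance at most $8n$. Their total score $S'$ has conditional mean $0$ and variance at most $8n$. In particular, $N_s^{(l)}\ge n$ with probability tending to $1$.

Every other pair has conditional probability at least $\mu/k$ of occurring at the first step of each trial after the first. Its count therefore dominates a $\mathrm{Binomial}(4h-1,\mu/k)$ variable. So Assumption 1 holds for all pairs.

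**The bias.** Let

$$\tilde Z=\frac{S^\circ+S'}{\sqrt{N^\circ+n_B}}.$$

The scores are martingale differences, so $\mathbb ES^\circ=0$ and $\mathbb E(S^\circ)^2=\sigma^2\mathbb EN^\circ\le n$. Hence $\tilde Z$ is bounded in $L^2$. Since $N_s^{(l)}/(N^\circ+n_B)\to1$ in probability, $Z_1-\tilde Z\to0$ in probability.

We have $n_B^{-1/2}=c+B/\sqrt{32n}$ for a deterministic $c$, and

$$0\le n_B^{-1/2}-(N^\circ+n_B)^{-1/2}\le\sqrt{N^\circ}/(2n).$$

The score $S'$ contributes nothing to $\mathbb E\tilde Z$. The Cauchy–Schwarz inequality therefore gives

$$\mathbb E\tilde Z\ge\frac{\mathbb E[BS^\circ]}{\sqrt{32n}}-\frac{\sqrt{\mathbb E(S^\circ)^2\,\mathbb EN^\circ}}{2n}.\tag{B.7}$$

By Lemma 3 and $\sigma\le1/2$, this is at least $\mu x(\sigma^2/23-x/4)>0$. Uniform integrability of $\tilde Z$ shows that normality fails.

It remains to choose $K$. Write $W^*=n^{3/2}/m$.

**CASE I: $n\le m^\alpha$ with $\alpha<2/3$.** Choose a constant $K$ such that $3/2+\log50/(2\log K)<1/\alpha$. Since $50^r\le50L^{\log50/\log K}$, the left side of (B.6) is $o(n^{1/\alpha})=o(m)$. Also $W\le5rK=O(\log n)$.

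**CASE II: $n\ge m^\alpha$ with $\alpha>2/3$.** Here $n^{3/2-1/\alpha}\le W^*\le\sqrt n$. Fix an integer $r_0>1/(3-2/\alpha)$, and let $K=\lceil9\cdot50^{r_0}x^3W^*\rceil$. If $x$ is small enough, then for large $m$ we have $2\le K\le L$, $r\le r_0$ and $5rK\le\varepsilon W^*$. The left side of (B.6) is at most $m/9\le h$.

**CASE III: general $n$.** Let $K=\min\{\lfloor L\rfloor,\lceil\max\{1,W^*\}e^{2\sqrt{\log n}}\rceil\}$. If $K=\lfloor L\rfloor$, then $r\le2$, and the left side of (B.6) is at most $5000x^2n$. Otherwise $r\le\sqrt{\log n}/4+1$, so $50^r\le e^{2\sqrt{\log n}}$ for large $m$, and the left side is at most $x^3m$. Both bounds are at most $h$ for small $x$. Finally, $5rK\le\max\{1,W^*\}e^{3\sqrt{\log n}}$ for large $m$. ∎

### B.3. Proof of Theorem 3

The first assertion is Theorem 1 under Assumption 2(b).

For the converse, let $\chi=\mathbb I=\mathbb Z\cup\{s,t_+,t_-\}$. From $s$, every control leads to $t_+$ or $t_-$ with probability $1/2$ each. From any other state, control $y$ leads to state $y$. The policy uses one fixed control at $s$. We study that pair, with $f_1(t_\pm)=\pm1$.

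Let $K=\lfloor x\sqrt n\rfloor$, and start at $0$. For $i=0,\dots,2K^2-1$ in turn, reserve a slot of three steps for each integer $y\in(-K,K)$ with $y\equiv i\pmod2$. In that slot, the policy sends $y$ to $s$ and then sends $t_\pm$ to $y\pm1$. All other integer states stay where they are. This rule depends only on the state and the time.

This phase runs a simple random walk for $2K^2$ steps, stopped at $\pm K$. It takes time at most $6K^3$, which is at most $m/2$ for small $x$. The walk reaches $\pm K$ with probability at least $1/2$. So its final position $S^\circ$ and its number of steps $N^\circ$ satisfy $\mathbb E(S^\circ)^2=\mathbb EN^\circ\in[K^2/2,K^2]$.

Next, move to a state $B\in\{\pm1\}$ with conditional mean $S^\circ/K$. Then $\mathbb E[BS^\circ]\ge K/2$. We may assume that $n$ is an integer. Reserve $2n$ slots in which state $1$ goes to $s$ and returns to $1$, followed by $8n$ such slots for state $-1$. These fit in the remaining time.

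Now $Z_1$ has exactly the form of $\tilde Z$ in Section B.2. By (B.7), $\mathbb EZ_1\ge K/(2\sqrt{32n})-K^2/(2n)$. For small $x$ this has a positive limit. Since $Z_1$ is bounded in $L^2$, normality fails. ∎

### B.4. Proof of Theorem 4

Work on the event that all counts are positive. Index the pairs by $j$, and take $f_j=V$. By Theorem 1, $\hat M\to M$ in probability. The resolvent identity gives

$$\hat V-V=\gamma(I-\gamma\hat M^\pi)^{-1}(\hat M^\pi-M^\pi)V,\qquad\text{so}\qquad\hat v-v=\gamma\sum_j\frac{\hat q_jZ_j}{\sqrt{N_j}}.$$

Only transitions of positive probability are observed. Hence $q_j=0$ implies $\hat q_j=0$, and $\sigma_j=0$ implies $Z_j=0$. So only active pairs contribute to the sum.

Let $N_*$ be the smallest active count. The same identity shows that $\hat V(t)-V(t)=O_P(N_*^{-1/2})$ for every state $t$ reachable from $\nu$ under $\pi$. If $q_j>0=\sigma_j$, then $V$ is constant on the support of row $j$, and this support consists of reachable states. Thus $\hat\sigma_j^2=O_P(1/N_*)$. Inactive pairs therefore contribute $o_P(1/N_*)$ to $\widehat{\mathrm{se}}^{\,2}$.

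With sums over the active pairs and $R_j=N_*/N_j$, it follows that

$$\frac{\hat v-v}{\widehat{\mathrm{se}}}=\frac{\sum_jq_j\sqrt{R_j}\,Z_j}{\big(\sum_jq_j^2\sigma_j^2R_j\big)^{1/2}}+o_P(1).$$

The denominator is bounded below because $\max_jR_j=1$. Apply Theorem 1 to the active pairs. Along every subsequence on which $R$ converges in law, the limit of the ratio is standard normal conditionally on $R^*$. ∎

## Appendix C. Proofs of the Proposition and Lemmas

### C.1. Proof of Lemma 1

Put $p=3/2$, and let

$$D(y,x)=|y|^p-|x|^p-p\,\mathrm{sgn}(x)|x|^{p-1}(y-x).$$

Taylor's formula gives $D(y,x)\ge\frac38(y-x)^2/\max\{|x|,|y|\}^{1/2}$. We first show that

$$|z|\le2|y-x|\quad\Longrightarrow\quad D(y,x)+D(z,y)\ge\tfrac3{16}|y-x|^p.\tag{C.1}$$

Let $\delta=|y-x|>0$. If $|y|\le3\delta$, then $\max\{|x|,|y|\}\le4\delta$, and the first term suffices. If $|y|>3\delta$, then

$$D(z,y)\ge\tfrac38(|y|-2\delta)^2/|y|^{1/2}\ge\tfrac38\delta^2/(3\delta)^{1/2},$$

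which also suffices.

By conditioning on $\mathcal F_0$, we may assume that $\mathcal F_0$ is trivial and $V_0=0$. We also stop $V$ at $\tau$. We will use the following localization. Let $\sigma\le\sigma'\le\tau$ be stopping times. Conditionally on an atom of $\mathcal F_\sigma$, both $\sigma$ and $V_\sigma$ are constants, and the piece of $V$ between $\sigma$ and $\sigma'$ again satisfies the hypotheses.

We argue by induction on $w$. If $w=0$, then $\tau\le1$ and the claim holds with equality. Let $w\ge1$.

**STEP 1: balanced stopping times.** Call $\tau$ *balanced* if $\mathbb P(\tau>t)\in\{0\}\cup[1/2,1]$ for all $t$. Suppose this holds. Set $\sigma_0=0$ and

$$\sigma_{i+1}=\tau\wedge\min\big\{t>\sigma_i:\ |V_t-V_{\sigma_i}|\ge\tfrac12\operatorname{diam}A_t\big\},\qquad\delta_i=|V_{\sigma_{i+1}}-V_{\sigma_i}|.$$

For $\sigma_i<t<\sigma_{i+1}$, the value $V_t$ lies in the open interval of length $\operatorname{diam}A_t$ centered at $V_{\sigma_i}$. This interval contains at most $w-1$ points of $A_t$. Localization and the induction hypothesis give

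$$\mathbb E\sum_{t<\tau}|V_{t+1}-V_t|^p\le2^{11(w-1)}\sum_i\mathbb E\delta_i^p.\tag{C.2}$$

Let $(V',\tau')$ be an independent copy of $(V,\tau)$. Put

$$x_i=V_{\sigma_i}-V'_{\sigma_i},\qquad y_i=V_{\sigma_{i+1}}-V'_{\sigma_i}.$$

The linear term of $D(y_i,x_i)$ has mean zero, by conditioning on the copy and applying optional stopping to $V$. The linear term of $D(x_{i+1},y_i)$ has mean zero, by conditioning on the original process. Since $\sigma_m=\tau$, the remaining terms telescope:

$$\sum_i\mathbb E\big[D(y_i,x_i)+D(x_{i+1},y_i)\big]=\mathbb E|V_\tau-V'_\tau|^p\le2^p\,\mathbb E|V_\tau|^p.$$

On $\{\sigma_{i+1}<\tau\wedge\tau'\}$, both processes lie in $A_{\sigma_{i+1}}$ at time $\sigma_{i+1}$. Hence $|x_{i+1}|\le2\delta_i=2|y_i-x_i|$, and (C.1) applies. Because $\tau$ is balanced, this event has conditional probability at least $1/2$ given the original process, whenever $\sigma_{i+1}<\tau$. Since $D\ge0$,

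$$\sum_i\mathbb E[\delta_i^p;\ \sigma_{i+1}<\tau]\le\tfrac{32}3\,2^p\,\mathbb E|V_\tau|^p\le31\,\mathbb E|V_\tau|^p.$$

At most one index has $\sigma_i<\sigma_{i+1}=\tau$, and for that index $\delta_i\le|V_\tau|+\max_t|V_t|$. Doob's inequality gives $\|\max_t|V_t|\|_p\le3\|V_\tau\|_p$. So this index contributes at most $4^p\,\mathbb E|V_\tau|^p=8\,\mathbb E|V_\tau|^p$. By (C.2), the lemma holds for balanced $\tau$ with constant $39\cdot2^{11(w-1)}$.

**STEP 2: general stopping times.** Set $\rho_0=0$. On $\{\rho_i<\tau\}$, let

$$\rho_{i+1}=\tau\wedge\min\{t:\ \mathbb P(\tau>t\mid\mathcal F_{\rho_i})<1/2\},$$

and otherwise let $\rho_{i+1}=\tau$. On $\{\rho_i<\tau\}$ we have $\rho_{i+1}>\rho_i$. Given $\mathcal F_{\rho_i}$, the time $\rho_{i+1}$ is balanced, and it equals $\tau$ with probability at least $1/2$. Therefore

$$\Sigma:=\sum_i\mathbb E[|V_{\rho_i}|^p;\ \rho_i<\tau]\le2\sum_i\mathbb E[|V_{\rho_i}|^p;\ \rho_i<\tau=\rho_{i+1}]\le2\cdot3^p\,\mathbb E|V_\tau|^p.$$

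The last step uses Doob's inequality and the disjointness of the events. It follows that

$$\sum_i\mathbb E|V_{\rho_{i+1}}-V_{\rho_i}|^p\le2^{p-1}\big(2\Sigma+\mathbb E|V_\tau|^p\big)\le31\,\mathbb E|V_\tau|^p.$$

Apply Step 1 to each piece $[\rho_i,\rho_{i+1}]$. Since $39\cdot31<2^{11}$, the induction is complete. ∎

### C.2. Proof of Lemma 2

We follow the argument of Paterson et al. (2009). Let $v_0=u_0$, and obtain $v_i$ from $v_{i-1}$ by replacing its graph over $I_i$ with the chord. Each $v_i$ is convex with slopes in $[-1,0]$. By induction and the convexity of $u_i$, we have $u_i\le v_i$.

The function $\Delta_i=v_i-v_{i-1}$ is nonnegative and vanishes outside $I_i$. Integration by parts about the midpoint of $I_i$ and the Cauchy–Schwarz inequality give

$$\Big(\int\Delta_i\Big)^2\le\frac23\int(\Delta_i')^2=\frac23\int\big[(v_{i-1}')^2-(v_i')^2\big].$$

The equality holds because $v_i'$ is constant on $I_i$ and $\int\Delta_i'=0$.

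Put $F=-v_T'\in[0,1]$ and $b=v_T(0)$. Since $(v_0')^2=-v_0'$ and $\int(v_T'-v_0')=0$,

$$\int\big[(v_0')^2-(v_T')^2\big]=\int F(1-F)\le\int_{-\infty}^0(1-F)+\int_0^\infty F=2b.$$

The function $v_T-v_0$ is nonnegative and $1$-Lipschitz, so its integral is at least $b^2$. Hence

$$b^4\le\Big(\sum_i\int\Delta_i\Big)^2\le T\cdot\tfrac23\cdot2b.$$

This gives $u_T(0)\le b\le(4T/3)^{1/3}$. ∎

### C.3. Proof of Proposition 1

Work under $\mathbb P_\lambda$. After each transition out of a pair $j'$, kill the process independently with probability $1-e^{-\kappa_{j'}}$. Let $C_i=(X_i,Y_i)$ before the killing and $C_i=\dagger$ afterwards. Let $\mathcal F_i$ contain everything generated before $a_i$ is drawn. Put $A=\{C_m\ne\dagger\}$ and

$$\xi_i=\mathbf 1[C_i\ne\dagger,\ X_i=s_j,\ a_i=l_j]\,\big(f_j(X_{i+1})-\psi_j'(\lambda_j)\big).$$

Given $\mathcal F_i$, the law of $(\xi_i,C_{i+1})$ depends only on $(i,C_i)$. The variable $\xi_i$ has conditional mean zero and lies in a fixed closed interval of length $2$. Differentiating (3.1) gives

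$$\frac{\partial H}{\partial\lambda_j}=\mathbb E_\lambda\Big[\mathbf 1_A\sum_{i<m}\xi_i\Big].\tag{C.3}$$

**First bound.** The martingale $V_i=\mathbb P_\lambda(A\mid\mathcal F_i)\in[0,1]$ is a function of $(i,C_i)$. Before the killing it takes at most $dW$ values at each time, and afterwards it is $0$. The right side of (C.3) equals $\sum_i\mathbb E_\lambda[\xi_i(V_{i+1}-V_i)]$.

The expected number of visits to pair $j$ before the killing is at most $1/(1-e^{-\kappa_j})\le1+1/\kappa_j$. Hölder's inequality and Lemma 1 give

$$\Big|\frac{\partial H}{\partial\lambda_j}\Big|\le\Big(\sum_i\mathbb E_\lambda|\xi_i|^3\Big)^{1/3}\Big(\sum_i\mathbb E_\lambda|V_{i+1}-V_i|^{3/2}\Big)^{2/3}\le2(1+1/\kappa_j)^{1/3}\,2^{8dW}.$$

**Second bound.** Let $U_i=\mathbb E_\lambda[\xi_0+\dots+\xi_{i-1}\mid C_i]$. By the Markov property, $U_{i+1}=\mathbb E_\lambda[U_i+\xi_i\mid C_{i+1}]$. For $0\le y\le W$, define the convex function

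$$u_{i,y}(x)=\mathbb E_\lambda\big(U_i+\xi_i\mathbf 1[Y_i\le y]-x\big)^+.$$

Passing from $y-1$ to $y$ changes the integrand only on $\{C_i=(s_j,y)\}$. On that event $U_i$ is constant, and $\xi_i$ is centered and lies in an interval of length $2$. So $u_{i,y}=u_{i,y-1}$ outside an open interval of length $2$. Jensen's inequality gives $\mathbb E_\lambda(U_{i+1}-x)^+\le u_{i,W}(x)$.

Lemma 2 with $T=mW$ now yields $\mathbb E_\lambda U_m^+\le2(mW)^{1/3}$. The right side of (C.3) equals $\mathbb E_\lambda[\mathbf 1_AU_m]$. Since $\mathbb E_\lambda U_m=0$, its absolute value is at most $\mathbb E_\lambda U_m^+$. ∎

### C.4. Proof of Lemma 3

Let $K_j=K$ for $j<r$, and let $K_r=\lfloor L/K^{r-1}\rfloor\in[1,K]$. Then $K_1=K$, and $L':=\prod_jK_j$ lies in $[L/2,L]$. Put $\beta_j(i)=\lfloor i/(2K_j^2)\rfloor$.

**Definition.** We define routines $\mathcal A(j,b)$ for levels $0\le j\le r$ and integer budgets $b\ge0$.

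- $\mathcal A(0,b)$ performs one trial of intensity $\mu$. It returns a sign whose conditional mean is the score $\xi$.
- For $j\ge1$, $\mathcal A(j,b)$ runs a walk from $0$. Step $i=0,1,\dots$ is the output of a fresh call to $\mathcal A(j-1,b-\beta_j(i))$. The walk stops at $\pm K_j$ or after $2K_j^2(b+1)$ steps. The routine returns a sign whose conditional mean is the final position divided by $K_j$.

By induction, every output is fair given the history before the call. So each walk is a stopped simple symmetric walk. The required routine is $\mathcal A(r,8r)$.

**Correlation and visits.** Let $\tau_j$ be the exit time of a simple walk from $(-K_j,K_j)$, started at $0$. Then $\mathbb E\tau_j=K_j^2$. Applying Markov's inequality to successive blocks of $2K_j^2$ steps gives $\mathbb P(\tau_j>i)\le2^{-\beta_j(i)}$.

Level $j$ makes at most $K_j^2$ calls on average. Hence $\mathbb EN^\circ\le\mu L^2$.

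Let $c(j,b)$ be the expected product of the output and the total score of $\mathcal A(j,b)$. Then $c(0,b)=\mathbb E\xi^2=\mu\sigma^2$. The output and the score of each call are conditionally centered, so cross terms vanish and

$$c(j,b)=\frac1{K_j}\sum_{i:\,\beta_j(i)\le b}\mathbb P(\tau_j>i)\,c\big(j-1,b-\beta_j(i)\big).$$

Let $I_1,\dots,I_r$ be independent, with $\mathbb P(I_j=i)=\mathbb P(\tau_j>i)/K_j^2$. Unrolling the recursion gives

$$c(r,b)=\mu\sigma^2L'\ \mathbb P\Big(\sum_j\beta_j(I_j)\le b\Big).$$

We have $\mathbb E\beta_j(I_j)\le2\sum_{\beta\ge0}\beta2^{-\beta}=4$. So for $b=8r$ the last probability is at least $1/2$, and $c(r,8r)\ge\mu\sigma^2L/4$.

**Memory.** Level $1$ stores its position in $2K_1+1$ states. It lasts $2K_1^2(b+1)$ trials, using intensity $0$ once it has stopped.

For $j\ge2$ we fix a timetable in advance. For each step $i$ in turn, and each $y\in(-K_j,K_j)$ with $y\equiv i\pmod2$, reserve a slot as long as the corresponding call. There are at most $K_j$ slots per step.

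Between its calls, the walk is *parked* at its current position and uses intensity $0$. When slot $(i,y)$ begins, a walk parked at $y$ forgets $y$ and runs the call. When the slot ends, it reads $y$ from the clock and parks at $y\pm1$ according to the output. By parity it is not served twice in one step. So level $j$ adds only $2K_j+1$ states, and the total is at most $r(2K+1)$.

**Duration.** There are $\binom{9r}{r}$ vectors of nonnegative integers $(\beta_1,\dots,\beta_r)$ with sum at most $8r$. Each accounts for at most $\prod_j2K_j^2\cdot\prod_{j\ge2}K_j$ trials. The total is at most

$$\binom{9r}r\,2^r\,\frac{L^3}K\le(18e)^r\,\frac{L^3}K\le50^r\,\frac{L^3}K.\qquad∎$$
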